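\documentclass{amsart}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\CII}{{\rm C}^{1,1}}
\newcommand{\ball}[2]{{\rm B}\left(#1,#2\right)}
\newcommand{\dist}[2]{{\rm dist}\left(#1;#2\right)}
\newcommand{\cl}{{\rm cl}\,}
\newcommand{\bd}{{\rm bd}\,}
\newcommand{\inte}{{\rm int}\,}
\newcommand{\conv}{{\rm conv}\,}
\newcommand{\sgn}{{\rm sgn}\,}

\begin{document}

\title[Convexity preserving mappings of nonzero degree]{On convexity
preserving mappings of nonzero degree and the scope of the Polyak principle}
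\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary: 52A10; Secondary: 52A05, 47H11, 51A05, 90C46.}


\keywords{Convexity preserving mapping, linear-fractional mapping, Brouwer
degree, Polyak convexity principle, fundamental theorem of projective
geometry}

\begin{abstract}
The Polyak principle gives convex images of small balls, but not of their
convex subsets. This paper asks which continuous mappings carry all convex
sets to convex sets and have nonzero Brouwer degree at some value. In the plane
there are many: every homeomorphism from the boundary of a strictly convex body
onto the boundary of a convex body extends to a continuous convexity preserving
mapping of the first body onto the second, which is a uniform limit of
homeomorphisms. In dimension $n\ge3$ there are only the linear-fractional
mappings. This rigidity also holds between Banach spaces, provided that some
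restriction to an $n$-dimensional affine subspace, $n\ge3$, followed by a linear
mapping into $\R^n$, has nonzero degree.
\end{abstract}

\maketitle


\section{Introduction}

Separation arguments in optimization and control usually require the convexity
of an image set, rather than of the functions defining a problem. It is
therefore useful to know which nonlinear mappings produce convex images. Polyak
\cite{Poly01} proved that a $\CII$ mapping between Hilbert spaces does so on
small balls around a regular point. His principle was extended to Banach spaces
with modulus of convexity of power type $2$ by Banakh, Banakh, Plichko and
Prykarpatsky \cite{BBPP12} and by Uderzo \cite{Uder13}, and later to other
sufficiently rotund sets \cite{Ivan20,Uder17}. In \cite{Uder13} it is stressed
that the conclusion does not pass to the convex subsets of a ball, and that few
nonlinear mappings are known to preserve the convexity of all convex sets. Such
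\emph{convexity preserving} mappings are the subject of this paper.

Two kinds of examples are classical: continuous mappings with values in a line,
and linear-fractional mappings. In dimension at least two, convexity preserving
homeomorphisms between open sets are linear-fractional. This is a form of the
fundamental theorem of projective geometry; see \cite{Wals21,ArDaMc01}, and
\cite{ArFlMi12,Pale12} for mappings that preserve segments. A third kind of
example appeared recently. Answering a question of Mihalik and Wieczorek, after
partial results in \cite{PacRog83,VinWil86}, Paszkiewicz \cite{Pasz24}
constructed a Peano curve in the plane that carries each interval to a convex
set. Its composition with a continuous scalar function preserves convexity.

Mappings that factor through a curve lack a basic feature of the regular
mappings in Polyak's principle: the solvability of $f(x)=y$ persists under small
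perturbations of $f$ and $y$. For continuous mappings, the standard condition
ensuring this is a nonzero Brouwer degree. One may thus ask whether a convexity
preserving mapping of nonzero degree has to be linear-fractional. The answer
turns out to depend on the dimension.

\smallskip
\noindent(A) \emph{If $D,K\subset\R^2$ are convex bodies and $D$ is strictly
convex, then every homeomorphism $\bd D\to\bd K$ extends to a continuous
convexity preserving mapping of $D$ onto $K$, which is a uniform limit of
homeomorphisms} (Theorem \ref{thm:plane}).

\smallskip
\noindent(B) \emph{If $n\ge3$, a continuous convexity preserving mapping from a
convex body of $\R^n$ into $\R^n$, with nonzero degree at some value, is
linear-fractional} (Theorem \ref{thm:rigid}, which is stated for Banach spaces).

\smallskip
Thus a disc can be mapped continuously onto a square, homeomorphically on the
boundary, so that every convex subset has a convex image. By (B), a ball cannot
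be mapped onto a cube in this way. To the best of my knowledge, no example of
nonzero degree other than the linear-fractional ones was known, and neither was
a rigidity theorem based on the degree alone.

The proof of (A) rests on the following observation. If the ends of a segment
lie outside a half-plane, so does the whole segment. One therefore deforms a
homeomorphism until the images of suitable half-planes reach close to any given
point of $K$, from both sides of any line through it. The images of segments are
then forced through the gaps. The difficulty is to narrow these gaps by
deformations whose sizes are summable. This is done with chains of convex sets
growing by increments of small diameter, an idea that underlies the partly
convex Peano curves of \cite{PacRog83,VinWil86,BocMil16}. The proof of (B)
compares the preimages of two nearby parallel hyperplanes. It uses two
independent coordinates on a hyperplane, which is why it needs $n\ge3$.

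Section \ref{sec:2} contains the auxiliary lemmas. Statements (A) and (B) are
proved in Sections \ref{sec:3} and \ref{sec:4}, which are independent of each
other. Section \ref{sec:5} applies them to the Polyak principle and to Lagrangian
duality.


\section{Notations and preliminaries} \label{sec:2}

The symbols $\inte S$, $\bd S$, $\cl S$ and $\conv S$ have their usual meaning,
$\ball{x}{r}$ is a closed ball, $|\cdot|$ is the Euclidean norm, and $\B$ is the
closed unit disc of $\R^2$. A \emph{convex body} is a compact convex subset, with
nonempty interior, of a finite-dimensional affine space. It is \emph{strictly
convex} if its boundary contains no nondegenerate segment. The Brouwer degree is
written $\deg(g,\Omega,y)$, it being understood that $y\notin g(\bd\Omega)$.

\subsection{Convexity preserving mappings}

\begin{definition}
Let $\X$ and $\Y$ be real Banach spaces and let $D\subseteq\X$ be convex. A
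mapping $f:D\to\Y$ is \emph{convexity preserving} if $f(S)$ is convex for every
convex $S\subseteq D$. It is \emph{linear-fractional} if $f=A/\beta$, where
$A:\X\to\Y$ and $\beta:\X\to\R$ are continuous and affine, and $\beta>0$ on $D$.
\end{definition}

It suffices to test the first property on segments. Linear-fractional mappings
have it. The following local converse will be used (see \cite[Theorem
2.17]{ArFlMi12}).

\begin{theorem} \label{thm:AFM}
Let $n\ge2$ and let $V\subseteq\R^n$ be convex with nonempty interior. An
injective mapping $V\to\R^n$ that carries each segment onto a segment is
linear-fractional.
\end{theorem}

The next lemma will be used in Section \ref{sec:4}.

\begin{lemma} \label{lem:nearest}
Let $Q\subset\R^N$ be a convex body and let $g:Q\to\R^n$ be continuous and
convexity preserving. Let $P\subset\R^n$ be a hyperplane such that
$F=g^{-1}(P)\ne\varnothing$. Then there is a continuous mapping $r:\R^N\to P$
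that coincides with $g$ on $F$ and takes at most countably many values on
$(\conv F)\setminus F$.
\end{lemma}

\begin{proof}
First observe that
\begin{equation} \label{eq:chord}
 a,b\in F,\quad [a,b]\cap F=\{a,b\}\quad\Longrightarrow\quad g(a)=g(b),
\end{equation}
because in this case $\{g(a),g(b)\}=g([a,b])\cap P$ is convex. Set $r(x)=g(a)$,
where $a$ is a point of $F$ nearest to $x$. By \eqref{eq:chord}, this does not
depend on the choice of $a$. Since $F$ is compact, it follows that $r$ is
continuous.

It is enough to show that $r$ is constant near each $x\in(\conv F)\setminus F$.
Suppose instead that $x_k\to x$ and $r(x_k)\ne r(x)$. Let $a_k\in F$ be nearest
to $x_k$. One may assume that $a_k\to a$, so that $a$ is nearest to $x$. The open
balls $B_k=\inte\ball{x_k}{|x_k-a_k|}$ and $B=\inte\ball{x}{|x-a|}$ miss $F$.

Since $x\in\conv F$, some $b_0\in F$ satisfies $\langle b_0-a,x-a\rangle>0$.
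Hence there are $z_0\in[a,b_0]$ and $\rho>0$ with $\ball{z_0}{\rho}\subset B$.
Let $z_1$ be the first point of $[z_0,b_0]$ at distance $\rho$ from $F$, and take
$b\in F$ with $|b-z_1|=\rho$. The open $\rho$-neighbourhood $T$ of $[z_0,z_1]$ is
convex, misses $F$, and has $b$ in its closure.

Write $z_0=a+\theta(z_1-a)$, where $0<\theta<1$. The points
$w_k=a_k+\theta(b-a_k)$ converge to a point at distance $\theta\rho$ from $z_0$.
Thus $w_k\in B_k\cap T$ for large $k$. Then $(a_k,w_k]\subset B_k$ and
$[w_k,b)\subset T$, and \eqref{eq:chord} gives $g(a_k)=g(b)$. In the limit
$g(a)=g(b)$. So $r(x_k)=r(x)$ for large $k$, a contradiction.
\end{proof}

\subsection{Chains of concave functions}

A \emph{profile} is a function $\psi\in{\rm C}^2([-1,1])$ with $|\psi'|<1/10$ and
$\psi''<0$. Profiles are extended to $\R$ by their values at $\pm1$, and are
ordered pointwise. Put $\delta_m=4\cdot2^{-m}$ for $m\ge0$.

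\begin{lemma} \label{lem:chains}
There are finite, totally ordered sets of profiles
$\mathcal C_0\subseteq\mathcal C_1\subseteq\dots$ such that:

\noindent $(i)$ $\mathcal C_0$ consists of a profile $\psi_-<-1$ and a profile
$\psi_+>1$, which are the least and the greatest element of each $\mathcal C_m$;

\noindent $(ii)$ if $\psi^+$ is the successor of $\psi$ in $\mathcal C_m$, then
$\psi^+-\psi\le\delta_m$, and the set $\{t\in[-1,1]:\psi^+(t)>\psi(t)\}$ has
diameter at most $\delta_m$.
\end{lemma}

\begin{proof}
Take $\psi_\pm(t)=\pm2-t^2/40$. Suppose that $\mathcal C_{m-1}$ is given. Using
the partial sums of a partition of unity, choose smooth functions
$0=\Theta_0\le\Theta_1\le\dots\le\Theta_p=1$ on $[-1,1]$ such that each
$\Theta_k-\Theta_{k-1}$ is supported in an interval of length $\delta_m$. Between
consecutive elements $\psi,\psi^+$ of $\mathcal C_{m-1}$ insert
$$
 \psi+\frac{l+\Theta_k}{M}(\psi^+-\psi),\qquad 0\le l<M,\quad 0\le k\le p.
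$$
These functions increase with $(l,k)$ in lexicographic order. Their
${\rm C}^2$ distance from the segment $[\psi,\psi^+]$ is $O(1/M)$. Profiles form
an open convex subset of ${\rm C}^2([-1,1])$. So for large $M$ all the inserted
functions are profiles, and $(ii)$ holds.
\end{proof}

\subsection{Finger moves}

Two facts of plane topology are needed (see \cite{Mois77}). First, every arc in
$\R^2$ can be straightened by a homeomorphism of $\R^2$. Second, two paths in a
closed disc must meet if their endpoints alternate on its boundary.

\begin{lemma} \label{lem:finger}
Let $\lambda:[0,1]\to\R^2$ be an arc. Let $A$ be a compact set that meets it
exactly at $\lambda(0)$, and let $U$ be an open set containing
$A\cup\lambda([0,1))$. For each $\eta>0$ there is a homeomorphism $h$ of $\R^2$
such that:

\noindent $(i)$ $h(\lambda(0))=\lambda(1)$ and
$h(A\setminus\{\lambda(0)\})\subseteq U$;

\noindent $(ii)$ if $h(z)\ne z$, then $|z-\lambda(t)|<\eta$ and
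$|h(z)-\lambda(t')|<\eta$ for some $t\le t'$.
\end{lemma}

\begin{proof}
After straightening, one may assume that $\lambda(t)=(t,0)$. Take $s>0$ small,
then $s'>0$ smaller, and let $R=[-s,1+s]\times[-s',s']$. The sets $A$ and
$\R^2\setminus U$ are closed. Hence there are continuous functions
$0\le\alpha\le\gamma\le1$ on $[-s',s']$, with $\alpha(0)=0$ and $\gamma(0)=1$,
such that
$$
 A\cap R\subseteq\{(u,v):u\le\alpha(v)\},\qquad
 \{(u,v)\in R:u\le\gamma(v)\}\subseteq U\cup\{(1,0)\}.
$$
By decreasing $\gamma$, one can arrange that $\gamma(\pm s')=\alpha(\pm s')$. Let
$h_v$ be the homeomorphism of $[-s,1+s]$ that fixes the endpoints, sends
$\alpha(v)$ to $\gamma(v)$, and is affine on either side of $\alpha(v)$. Put
$h(u,v)=(h_v(u),v)$ on $R$, and let $h$ be the identity elsewhere. Then $(i)$
holds. Since $h_v(u)\ge u$, so does $(ii)$ when $s$ and $s'$ are small.
\end{proof}

Let $B$ be compact and $O$ be open. A path $\lambda$ will be said to
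\emph{respect} $(B,O)$ if $\lambda(t)\in B$ implies $\lambda([t,1])\subseteq O$.
In that case, by compactness, there is $\eta>0$ such that
\begin{equation} \label{eq:respect}
 z\in B,\quad t\le t',\quad |z-\lambda(t)|<\eta,\quad |z'-\lambda(t')|<\eta
 \quad\Longrightarrow\quad z'\in O.
\end{equation}
Consequently, every path uniformly close to $\lambda$ respects $(B,O)$. Moreover,
if $\eta$ is small in Lemma \ref{lem:finger}, then $h$ sends into $O$ each point
of $B$ that it moves.


\section{The extension theorem in the plane} \label{sec:3}

\subsection{Walls and corners}

Fix unit vectors $e_1,e_2,e_3\in\R^2$ with sum zero, and let $e_j^\perp$ be $e_j$
rotated through a right angle. Write $x_j(z)=\langle e_j,z\rangle$ and
$t_j(z)=\langle e_j^\perp,z\rangle$. The indices $1,2,3$ are called
\emph{colours}. For each $m$, fix a strictly decreasing function
$d_m:\mathcal C_m\to(5\delta_m,10\delta_m)$.

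Given $y\in\B$, let $\psi$ be the greatest element of $\mathcal C_m$ with
$\psi(t_j(y))<x_j(y)$. The \emph{wall of $y$} of colour $j$ and generation $m$ is
the function
$$
 a(z)=x_j(z)-\psi(t_j(z))+d_m(\psi),\qquad z\in\R^2.
$$
It is convex on $\B$, and
\begin{equation} \label{eq:lip}
 |a(z+w)-a(z)-x_j(w)|\le|w|/10,\qquad\forall z,w\in\R^2.
\end{equation}
Each generation has finitely many walls. They have the following properties.

\smallskip
\noindent(W1) Of two different walls of the same colour and generation, one is
strictly smaller than the other at every point. This holds because $d_m$ is
strictly decreasing.

\smallskip
\noindent(W2) If $a$ is a wall of $y$ of generation $m$, then
$5\delta_m<a(y)\le11\delta_m$. If it is also the wall of $y'$ of that colour and
generation, then $|y-y'|\le2\delta_m$. Both claims follow from Lemma
\ref{lem:chains}$(ii)$, since $\psi(t_j(y))<x_j(y)\le\psi^+(t_j(y))$.

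\smallskip
\noindent(W3) Let $a$ and $a'$ be the walls of $y$ of one colour and of
generations $m$ and $m+1$. The profile of $a$ is the greatest element of
$\mathcal C_m$ not exceeding the profile of $a'$. Hence $a$, called the
\emph{parent} of $a'$, depends only on $a'$ and is a nondecreasing function of
it. As $10\delta_{m+1}=5\delta_m$, one has
$$
 a-11\delta_m\le a'<a.
$$

\noindent(W4) Let $\{i,j,k\}=\{1,2,3\}$ and let $b$ be a wall of colour $j$. Its
zero set is a graph of slope at most $1/10$ over $\R e_j^\perp$. Also
$x_i(e_j^\perp)=-x_k(e_j^\perp)=\pm\sqrt3/2$. So the graph can be oriented in
such a way that each forward increment $w$ along it satisfies
$$
 x_i(w)\ge\tfrac45|w|,\qquad x_k(w)\le-\tfrac45|w|.
$$
By \eqref{eq:lip}, walls of colour $i$ then increase strictly along the graph,
and walls of colour $k$ decrease strictly.

\smallskip
\noindent(W5) If $a$ and $b$ have different colours $i$ and $j$, then
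$\Psi=(a,b)$ is a homeomorphism of $\R^2$, with
$|\Psi(z)-\Psi(z')|\ge|z-z'|/2$. Indeed, $\Psi$ differs by a
$\sqrt2/10$-Lipschitz mapping from the linear mapping $(x_i,x_j)$, whose least
singular value is $1/\sqrt2$.

\smallskip
A \emph{corner} is a pair $\kappa=\{a,b\}$ of walls of different colours of one
and the same point of $\B$. Its \emph{vertex} $p_\kappa$ is the unique common
zero of $a$ and $b$, and its \emph{sector} is $O_\kappa=\{a<0,\ b<0\}$. The small
increments of Lemma \ref{lem:chains} serve to obtain the next fact.

\begin{lemma} \label{lem:empty}
Let $a,b,c$ be walls of three different colours, each of generation $m$ or $m+1$.
If $\{a,b\}$ and $\{a,c\}$ are corners, then
$\{a\le0,\ b\le0,\ c\le0\}=\varnothing$.
\end{lemma}

\begin{proof}
Let $a,b$ be walls of $y$, and let $a,c$ be walls of $y'$. By (W2), $a(y)$ and
$b(y)$ are positive and $|y-y'|\le2\delta_m$. Hence
$$
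 c(y)\ge c(y')-\tfrac{11}{10}\cdot2\delta_m>\tfrac52\delta_m-\tfrac{11}5\delta_m>0.
$$
For any $z$, some colour $j$ satisfies $x_j(z-y)\ge|z-y|/2$. By \eqref{eq:lip},
the wall of that colour is positive at $z$.
\end{proof}

From now on, $D\subset\R^2$ is a strictly convex body and $K\subset\R^2$ is a
convex body. After an affine change of coordinates in the target, one may assume
that $K\subset\inte\B$ and that no vertex lies on $\bd K$. Indeed, there are
countably many vertices and $\bd K$ is a null set, so almost every translate of
$K$ has the latter property. A corner is \emph{inner} if its vertex belongs to
$\inte K$.

A \emph{cap} is the intersection of $D$ with a closed half-plane whose boundary
line meets $\inte D$. The intersection of that line with $D$ is its \emph{chord}.

\begin{definition}
A homeomorphism $f:D\to K$ \emph{realizes} an inner corner $\kappa$ if there are
a cap $H$ and a point $\tau$ of its chord such that
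$$
 f(\tau)=p_\kappa\qquad\hbox{and}\qquad f(H\setminus\{\tau\})\subseteq O_\kappa.
$$
\end{definition}

\begin{lemma} \label{lem:gap}
Let $f:D\to K$ be a homeomorphism realizing all inner corners whose two walls
have generation $m$. If $u,v\in D$, $y\in[f(u),f(v)]$ and
$\dist{y}{\bd K}>32\delta_m$, then $\dist{y}{f([u,v])}\le32\delta_m$.
\end{lemma}

\begin{proof}
One may assume that $y\ne f(u),f(v)$. Let $C$ be the line through these three
points, and let $\ell$ be a unit normal to $C$. Let $a_1,a_2,a_3$ be the walls of
$y$ of generation $m$. By (W2) and (W5), the vertices of the three corners that
they form lie within $22\sqrt2\,\delta_m<32\delta_m$ of $y$. So these corners are
inner.

Put $\nu_j=\nabla a_j(y)$. By convexity,
$$
 z\in K,\quad a_j(z)\le0\quad\Longrightarrow\quad
 \langle\nu_j,z-y\rangle\le a_j(z)-a_j(y)<0.
$$
Since $|\nu_j-e_j|\le1/10$, each of the vectors $\pm\ell$ is a nonnegative
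combination of two of the $\nu_j$. The two corresponding corners provide caps
$H_+$ and $H_-$ whose images lie in opposite open half-planes bounded by $C$.
These images contain points $p_+$ and $p_-$ within $32\delta_m$ of $y$. The set
$$
 \Sigma=f(H_+)\cup[p_+,y]\cup[y,p_-]\cup f(H_-)\subseteq K
$$
meets $C$ only at $y$. As caps meet $\bd D$, it contains a path joining two
points of $\bd K$ on opposite sides of $C$.

Now join the ends of the chord $C\cap K$ by following $C$ up to $f(u)$, then
$f([u,v])$, and then $C$ again, so that the two straight pieces miss $y$. This
path meets the previous one. Hence $f([u,v])$ meets $\Sigma$. On the other hand,
$u$ and $v$ belong to the convex sets $D\setminus H_\pm$. So $[u,v]$ misses both
caps, and by injectivity $f([u,v])$ misses their images. It must therefore meet
$[p_+,y]\cup[y,p_-]$.
\end{proof}

\subsection{Passing to the next generation}

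A corner is said to be of \emph{type} $(m_1,m_2,m_3)$ if its wall of colour $j$,
when it has one, is of generation $m_j$.

\begin{proposition} \label{pro:refine}
Let $m_1,m_2,m_3\in\{m,m+1\}$, with $m_i=m$. Let $f:D\to K$ be a homeomorphism
realizing all inner corners of type $(m_1,m_2,m_3)$. Then there is a
homeomorphism $\tilde f:D\to K$ such that:

\noindent $(i)$ $\tilde f$ realizes all inner corners of the type obtained by
replacing $m_i$ with $m+1$;

\noindent $(ii)$ $\tilde f=f$ on $\bd D$, and $|\tilde f-f|\le16\delta_m$ on $D$.
\end{proposition}

\begin{proof}
Call the two types old and new. The mapping $f$ will be composed with finitely
many finger moves supported in $\inte K$, and the current mapping will always be
called $f$.

The walls of colour $i$ and generation $m+1$ are treated one at a time, in
increasing order. When the turn of $a'$ comes, let $a$ be its parent. The
following inner corners are then called \emph{protected}:
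\begin{itemize}
\item the old corners with no wall of colour $i$ (these are also new);
\item the old corners whose wall of colour $i$ is $\ge a$;
\item the new corners whose wall of colour $i$ is $<a'$.
\end{itemize}
Assume that $f$ realizes them, which is true at the first turn. Steps 1--3 modify
$f$ so that it realizes them together with all the inner new corners containing
$a'$. By the monotonicity in (W3), the assumption then holds at the next turn.
After the last turn, $(i)$ holds.

\smallskip
\emph{Step 1: the tracks.} Let $\{a',b\}$ be an inner new corner, with vertex
$q$. Let $j$ be the colour of $b$, and let $k$ be the remaining colour. Then
$\{a,b\}$ is an old corner; call its vertex $p$. By (W4), the set
$$
 L=\{b=0,\ a'\le0\le a\}
$$
is an arc, oriented from $p$ to $q$. Call it the \emph{track} of $\{a',b\}$.

The tracks of different corners $\{a',b\}$ and $\{a',c\}$ are disjoint. This
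follows from (W1) if $b$ and $c$ have the same colour, and from Lemma
\ref{lem:empty} otherwise.

Let $\kappa\ne\{a,b\}$ be protected. Then $p_\kappa\notin L$. To see this,
suppose that $p_\kappa\in L$, and consider first the case in which $\kappa$ has a
wall of colour $i$. That wall is $\ge a$ or $<a'$, and it vanishes at a point of
$L$. By (W1) it is $a$, and $p_\kappa=p$. The other wall $c$ of $\kappa$ cannot
have colour $j$, for then $c=b$. So it has colour $k$, and $a(p)=b(p)=c(p)=0$
contradicts Lemma \ref{lem:empty}. If $\kappa$ has no wall of colour $i$, then
$\kappa=\{b,c\}$ with $c$ of colour $k$. Now Lemma \ref{lem:empty}, applied to
$\{b,a'\}$ and $\{b,c\}$, gives a contradiction.

Moreover, once $L$ enters $O_\kappa$ it stays there. Indeed, a wall of $\kappa$
of colour $i$ or $j$ is either negative on all of $L$ or nonnegative on all of
$L$, while a wall of colour $k$ decreases along $L$. Hence, if $H_\kappa$ is the
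cap realizing $\kappa$,
\begin{equation} \label{eq:track}
 p_\kappa\notin L\qquad\hbox{and}\qquad L\hbox{ respects }(f(H_\kappa),O_\kappa).
\end{equation}

The tracks are now treated one by one. For the track $L$ above, let $U$ be the
sector of $\{a',b\}$ with all the other tracks removed. It is open, and it
contains the sector of $\{a,b\}$, because $a\ge0$ on every track. The corner
$\{a',b\}$ will be realized with $U$ in place of its sector. For the rest of the
turn it is added to the protected corners, again with $U$ in place of its sector.
The image of its cap then misses all the other tracks, so \eqref{eq:track}
remains true for them.

\smallskip
\emph{Step 2: choosing a cap and an arc.} If $\{a,b\}$ is inner, it is protected;
let $H_0$ and $\tau_0$ realize it. Otherwise $p\notin K$, and $H_0$ is taken to
be empty. Choose a point $p'$ of the sector of $\{a,b\}$ close to $p$, with
$p'\in f(H_0)$ in the first case and $p'\notin K$ in the second. With
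$\Psi=(a',b)$, define the arc
$$
 L'(t)=\Psi^{-1}\big((1-t)\Psi(p')\big),\qquad 0\le t\le1.
$$
It ends at $q$ and otherwise lies in the sector of $\{a',b\}$. As $p'\to p$, it
tends uniformly to a parametrization of $L$. So, for $p'$ close to $p$, one has
$L'([0,1))\subseteq U$, and $L'$ satisfies \eqref{eq:track} for every protected
$\kappa\ne\{a,b\}$.

The arc $L'$ meets the compact set $\bd K\cup f(H_0)$, which does not contain
$q$. Let $z_0$ be its last point in that set. Then $z_0\in U$, and after $z_0$
the arc lies in $\inte K\setminus f(H_0)$. Put $u_0=f^{-1}(z_0)$. There is a cap
$H$ that is a neighbourhood of $u_0$ in $D$ and satisfies $f(H)\subseteq U$, as
the following two cases show.

If $u_0\in\bd D$, strict convexity provides caps of arbitrarily small diameter
that are neighbourhoods of $u_0$ in $D$.

If $u_0\in\inte D$, then $u_0$ lies on the chord of $H_0$. Also $u_0\ne\tau_0$,
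because $p\notin U$. Rotate the half-plane defining $H_0$ slightly about the
midpoint of $[u_0,\tau_0]$, so that $u_0$ becomes an interior point of it and
$\tau_0$ an exterior one. The resulting cap $H$ is contained in the union of
$H_0\setminus\{\tau_0\}$ and an arbitrarily small neighbourhood of the part of
the old chord that runs from the midpoint through $u_0$. That part is a compact
subset of $H_0\setminus\{\tau_0\}$, and $f(H_0\setminus\{\tau_0\})\subseteq U$.
Hence $f(H)\subseteq U$ if the rotation is small.

The last point of $L'$ in $f(H)$ comes strictly after $z_0$. It is not $q$, since
$q\notin U$. Let $\lambda$ be the part of $L'$ from that point to $q$. Then
$\lambda$ lies in $\inte K$, misses $f(H_0)$, and meets $f(H)$ only at
$\lambda(0)=f(\tau)$, where $\tau$ is on the chord of $H$.

\smallskip
\emph{Step 3: the move.} The arc $\lambda$ satisfies \eqref{eq:track} for all
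protected corners. This now includes $\{a,b\}$, when it is inner, because
$\lambda$ misses $f(H_0)$. Apply Lemma \ref{lem:finger} with $A=f(H)$ and with
$\eta$ small. Then $h$ is supported in $\inte K$ and fixes the vertices of the
protected corners. By \eqref{eq:respect}, $h\circ f$ still realizes these
corners, with the same caps. It also sends $\tau$ to $q$ and $H\setminus\{\tau\}$
into $U$. Replace $f$ with $h\circ f$.

\smallskip
\emph{Step 4: the total displacement.} The number $N$ of moves in the whole
procedure is known in advance, since there is one for each inner new corner with
a wall of colour $i$. Fix $\eta>0$. By the choices above, one can require that
each move satisfy Lemma \ref{lem:finger}$(ii)$ with this $\eta$, and with the
track in place of $\lambda$. By (W4), the displacement $w$ of a point under one
move then satisfies $x_i(w)\ge\frac45|w|-4\eta$. Its total displacement $W$
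therefore satisfies
$$
 x_i(W)\ge\tfrac45|W|-4N\eta.
$$
Suppose that a point $z$ is first moved during the turn of $a'$, whose parent is
$a$. Then $a(z)\ge-2\eta$, and so $a'(z)\ge-11\delta_m-2\eta$ by (W3). The tracks
of this turn and of all later turns lie in $\{a'\le0\}$. Hence
$a'(z+W)\le2\eta$. By \eqref{eq:lip},
$$
 \tfrac7{10}|W|-4N\eta\le a'(z+W)-a'(z)\le11\delta_m+4\eta.
$$
For $\eta$ small this gives $|W|\le16\delta_m$, which proves $(ii)$.
\end{proof}

\begin{theorem} \label{thm:plane}
Let $D$ and $K$ be convex bodies in $\R^2$. Suppose that:

\noindent $(i)$ $D$ is strictly convex;

\noindent $(ii)$ $\phi:\bd D\to\bd K$ is a homeomorphism.

\noindent Then $\phi$ extends to a continuous convexity preserving mapping $f$ of
$D$ onto $K$. Moreover, $f$ can be taken to be a uniform limit of homeomorphisms
$D\to K$ that extend $\phi$.
\end{theorem}

\begin{proof}
Normalize $K$ as above, and extend $\phi$ radially to a homeomorphism
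$f_0:D\to K$. There is only one wall of each colour in generation $0$, and it is
positive on $\B$. So no corner of type $(0,0,0)$ is inner. Apply Proposition
\ref{pro:refine} repeatedly, taking the three colours in turn. This yields
homeomorphisms $f_m$ that extend $\phi$, realize all inner corners of type
$(m,m,m)$, and satisfy $|f_{m+1}-f_m|\le48\delta_m$. They converge uniformly to a
continuous mapping $f$ of $D$ onto $K$. Passing to the limit in Lemma
\ref{lem:gap} gives
$$
 [f(u),f(v)]\cap\inte K\subseteq f([u,v]),\qquad\forall u,v\in D.
$$

Let $A$ be the image of a segment. It is compact and connected. By the last
inclusion, it contains each segment that has its ends in $A$ and meets $\inte K$.
It remains to consider $y_1,y_2\in A$ with $[y_1,y_2]\subseteq\bd K$.

If $A$ contains a point $w\in\inte K$, then it contains $[w,y_1]$ and $[w,y_2]$.
It therefore contains the segments joining $[w,y_1)$ to $[w,y_2)$, and by
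closedness it contains $[y_1,y_2]$. Suppose finally that $A\subseteq\bd K$ and
that $A$ omits a point of $[y_1,y_2]$. Being connected, $A$ contains the other
arc of $\bd K$ between $y_1$ and $y_2$. So it contains both ends of a chord
parallel to $[y_1,y_2]$ through an interior point of $K$. It then contains that
chord, a contradiction. Hence $A$ is convex.
\end{proof}

\begin{remark}
(i) Hypothesis $(i)$ cannot be dropped for general $\phi$, since a segment of
$\bd D$ has to be carried onto a segment.

(ii) The mapping $f$ has degree $\pm1$ at every point of $\inte K$. In
particular, it does not factor through an interval. It is not linear-fractional
unless $\phi$ is the restriction of a linear-fractional mapping. That never
happens when, for instance, $D$ is a disc and $K$ is not an ellipse.

(iii) Let $D=K=\B$. Choose $\phi$ so that it carries the ends of three concurrent
chords to the ends of three chords with no common point. The image of one of the
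first three chords cannot then lie in a line. On that chord, $f$ is a convex
Peano curve. This gives another proof that such curves exist, a fact first
established in \cite{Pasz24}.

(iv) Nothing beyond continuity is claimed about the regularity of $f$, and $f$ is
not claimed to be open.
\end{remark}


\section{Rigidity in higher dimension} \label{sec:4}

The next two lemmas share the following setting. The set $Q$ is a convex body in
a finite-dimensional affine space, and $g:Q\to\R^n$ is continuous and convexity
preserving, with $n\ge3$. The set $\Omega$ is a bounded, relatively open subset
of an $n$-dimensional affine subspace $E$, with $\cl\Omega\subseteq Q$. Its
boundary is taken in $E$. Finally, $y_0\in\R^n$ and $\epsilon>0$ satisfy
\begin{equation} \label{eq:deg}
 \deg(g,\Omega,y_0)\ne0,\qquad\dist{y_0}{g(\bd\Omega)}>3\epsilon.
\end{equation}
Put $W=\inte\ball{y_0}{\epsilon}$. By homotopy invariance of the degree,
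\begin{equation} \label{eq:stable}
 (g+e)(\Omega)\supseteq W\quad\hbox{for every continuous }e:Q\to\R^n
 \hbox{ with }|e|\le2\epsilon.
\end{equation}

Write $\hat g(x)=(g(x),1)\in\R^{n+1}$. Let $\mathcal U$ be the open set of linear
functionals on $\R^{n+1}$ that take both signs on $W\times\{1\}$. Call
$L\in\mathcal U$ \emph{flat} if there is an affine function $A_L$ such that
$$
 \sgn A_L(x)=\sgn L(\hat g(x)),\qquad\forall x\in Q.
$$

\begin{lemma} \label{lem:flat}
Let $\ell\in\R^n$ be a unit vector. Among the functionals
$L_c(y,s)=\langle\ell,y\rangle-cs$ that belong to $\mathcal U$, all but countably
many are flat. In particular, flat functionals are dense in $\mathcal U$.
\end{lemma}

\begin{proof}
Choose orthonormal coordinates in $\R^n$ with $\langle\ell,y\rangle=y_n$, and
identify the space containing $Q$ with $\R^N$. For $L_c\in\mathcal U$ put
$F_c=\{x\in Q:g_n(x)=c\}$. By \eqref{eq:stable}, $g_n-c$ takes both signs on $Q$.

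Suppose that $F_c$ lies in a hyperplane $\Pi$. The set $Q\setminus\Pi$ is dense
in $Q$ and has at most two components, on each of which $g_n-c$ has constant
sign. So there are two components, the signs are opposite, and $g_n=c$ on
$Q\cap\Pi$. Thus $L_c$ is flat.

It remains to exclude that $\conv F_c$ has nonempty interior for uncountably many
$c$. For each such $c$, let $r_c$ be given by Lemma \ref{lem:nearest}.
Approximate $\conv F_c$ from inside by a polytope $Z$ with rational vertices. As
$r_c$ is continuous, $Z$ can be chosen so that the metric projection $\pi$ onto
$Z$ satisfies
$$
 |r_c(\pi(x))-g(x)|<\epsilon,\qquad\forall x\in F_c.
$$
One polytope $Z$ serves for uncountably many $c$. The space ${\rm C}(Z,\R^n)$ is
separable, so two of these values $c\ne c'$ satisfy $|r_c-r_{c'}|<\epsilon$ on
$Z$.

Let $r:Z\to\R^n$ have the first coordinate of $r_{c'}$ and the other coordinates
of $r_c$. Since $F_c\cap F_{c'}=\varnothing$, each point of $Z$ belongs to
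$(\conv F_{c'})\setminus F_{c'}$ or to $(\conv F_c)\setminus F_c$. Hence there
are countable sets $T_1,T_2\subset\R$ with
$$
 r(Z)\subseteq\{y:\ y_1\in T_1\ \hbox{ or }\ y_2\in T_2\}.
$$
Because $n\ge3$, there is a point $y\in W$ with $y_n=c$, $y_1\notin T_1$ and
$y_2\notin T_2$.

On $F_c$, the mapping $r\circ\pi-g$ has norm at most $2\epsilon$ and zero last
coordinate. By the Tietze theorem, it extends to a continuous mapping $e$ on $Q$
with the same two properties. By \eqref{eq:stable}, $g(x)+e(x)=y$ for some $x$.
Comparing last coordinates shows that $x\in F_c$. Therefore
$y=r(\pi(x))\in r(Z)$, a contradiction.
\end{proof}

\begin{lemma} \label{lem:local}
The set $V=\{x\in\Omega:g(x)\in W\}$ is convex, and $g$ is a linear-fractional
bijection of $V$ onto $W$.
\end{lemma}

\begin{proof}
One may replace $Q$ with the convex body $\conv(\cl\Omega)$ of $E$. Let
$u,v\in Q$ have images in $W$, and let $x\in[u,v]$. Suppose that
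$g(x)\in W\setminus[g(u),g(v)]$. By Lemma \ref{lem:flat}, some flat functional is
positive at $\hat g(x)$ and negative at $\hat g(u)$ and $\hat g(v)$, which is
impossible. Since $g([u,v])$ is connected, it follows that
$g([u,v])=[g(u),g(v)]$.

In particular, $g^{-1}(W)$ is convex. It meets $\Omega$ and misses $\bd\Omega$,
so it equals $V$. By \eqref{eq:stable}, $g(V)=W$.

Apply Lemma \ref{lem:flat}, whose hypotheses still hold, to the $n$ coordinate
directions. It shows that, for a dense set of $y\in W$, the fibre $g^{-1}(y)$ is
the intersection of $Q$ with an affine subspace. Such a fibre is contained in
$\inte Q$, so it is a single point.

Suppose that $g(u)=g(v)$ for distinct $u,v\in V$. The line through $u$ and $v$
meets $V$ in a set whose image lies in a line. Take $y\in W$ off the latter line,
with a one-point fibre. Take $w\in V$ such that $y$ lies strictly between $g(u)$
and $g(w)$. Then $u,v,w$ are not collinear, and $y$ is attained on both of the
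disjoint sets $[u,w)$ and $[v,w)$. This contradiction shows that $g$ is injective
on $V$. Theorem \ref{thm:AFM} completes the proof.
\end{proof}

\begin{theorem} \label{thm:rigid}
Let $\X$ and $\Y$ be real Banach spaces, let $D\subseteq\X$ be convex with
nonempty interior, and let $f:D\to\Y$. Suppose that:

\noindent $(i)$ $f$ is continuous and convexity preserving;

\noindent $(ii)$ for some $n\ge3$ there are a bounded linear mapping
$\Lambda:\Y\to\R^n$, an $n$-dimensional affine subspace $E\subseteq\X$, a bounded
relatively open set $\Omega\subset E$ with $\cl\Omega\subset\inte D$, and
$y_0\in\R^n$, such that $\deg(\Lambda\circ f,\Omega,y_0)\ne0$.

\noindent Then $f$ is linear-fractional on $D$.

In particular, if $D\subset\R^n$ is a convex body, $n\ge3$, and $f:D\to\R^n$
satisfies $(i)$ and $\deg(f,\inte D,y_0)\ne0$ for some $y_0$, then $f$ is
linear-fractional.
\end{theorem}

\begin{proof}
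Put $g=\Lambda\circ f$ and choose $\epsilon$ as in \eqref{eq:deg}. By Lemma
\ref{lem:local}, there is an affine mapping $\zeta_0:E\to\R^{n+1}$ such that
$\zeta_0(x)$ is a positive multiple of $\hat g(x)$ for each $x\in V$. Fix
affinely independent points $v_0,\dots,v_n\in V$. Since $g(V)=W$, their images
under $\zeta_0$ form a basis of $\R^{n+1}$.

Let $Q\subseteq D$ be any finite-dimensional convex body containing $\cl\Omega$
in its relative interior. For a flat $L$, the affine functions $A_L$ and
$L\circ\zeta_0$ have the same sign on $V$, where they take both signs. So one may
normalize $A_L$ to equal $L\circ\zeta_0$ on $E$. Let $\mathcal G$ be the set of
flat functionals that do not vanish at all of
$\zeta_0(v_0),\dots,\zeta_0(v_{n-1})$. It is dense in $\mathcal U$.

Let $x\in Q$ be close to $v_n$, and let $E'$ be the affine hull of
$v_0,\dots,v_{n-1},x$. Transport $\Omega$ to $E'$ by the affine mapping that
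fixes $v_0,\dots,v_{n-1}$ and sends $v_n$ to $x$. Condition \eqref{eq:deg}
persists, so Lemma \ref{lem:local} gives an affine mapping $\zeta':E'\to\R^{n+1}$
analogous to $\zeta_0$. On $\conv\{v_0,\dots,v_{n-1}\}$ the two mappings are
pointwise proportional. Evaluation at the vertices and at the barycentre shows
that the factor is constant, so it can be taken to be $1$. For $L\in\mathcal G$,
the restriction of $A_L$ to $E'$ is a positive multiple of $L\circ\zeta'$, and
this multiple must then be $1$. Thus $A_L(x)=L(\zeta'(x))$.

Apply this to points $x$ forming an affine basis of the affine hull of $Q$. One
obtains an affine mapping $\zeta$ into $\R^{n+1}$ with $A_L=L\circ\zeta$ for all
$L\in\mathcal G$. Hence
\begin{equation} \label{eq:signs}
 \sgn L(\zeta(x))=\sgn L(\hat g(x)),\qquad\forall x\in Q,\ \forall L\in\mathcal G.
\end{equation}
Fix $x\in Q$. A functional in $\mathcal U$ vanishing at $\hat g(x)$ can be
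approximated by elements of $\mathcal G$ having either sign there. So it vanishes
at $\zeta(x)$. Such functionals form a nonempty open subset of the annihilator of
$\hat g(x)$. Hence $\zeta(x)=\beta(x)\hat g(x)$ for some scalar $\beta(x)$, which
is positive by \eqref{eq:signs}. Thus $\beta$ and $\beta g$ are affine on $Q$.

A nonconstant quotient of affine functions determines its denominator up to a
constant factor. So, once normalized by $\beta(v_0)=1$, the function $\beta$ is
determined by the nonconstant coordinate $g_2$. The functions obtained for
different $Q$ are therefore compatible. They define an affine function $\beta$ on
$\X$, positive on $D$ and hence continuous, such that $\beta g$ is affine on $D$.

Finally, add a small $y^*\in\Y^*$ to the first coordinate of $\Lambda$.
Hypothesis $(ii)$ persists and $g_2$ is unchanged, so $\beta$ is unchanged too.
It follows that $\beta\langle y^*,f\rangle$ is affine on $D$ for every
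$y^*\in\Y^*$. Thus $\beta f$ is affine and continuous on $D$, and it extends to a
continuous affine mapping on $\X$. The last assertion of the theorem follows by
excision.
\end{proof}

\begin{remark}
By Theorem \ref{thm:plane}, the condition $n\ge3$ cannot be weakened to $n\ge2$.
Hypothesis $(ii)$ cannot be omitted, as mappings with values in a line show. No
classification of the mappings that fail $(ii)$ is attempted here.
\end{remark}


\section{Applications} \label{sec:5}

\subsection{The scope of the Polyak principle}

A mapping satisfying the Polyak principle may carry convex subsets of a small
ball to nonconvex sets. The two theorems decide when this can be repaired by
changing the mapping inside the ball.

\begin{corollary} \label{cor:Polyak}
Let $\R^n$, $n\ge2$, carry a norm whose modulus of convexity is of power type
$2$. Let $g$ be an $\R^n$-valued mapping, of class $\CII$ near $x_0$ and with
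invertible derivative at $x_0$. For all sufficiently small $\epsilon>0$, the
following hold for $B=\ball{x_0}{\epsilon}$.

\noindent $(i)$ If $n=2$, there is a continuous convexity preserving mapping $f$
with $f=g$ on $\bd B$ and $f(B)=g(B)$.

\noindent $(ii)$ If $n\ge3$, the restriction of $g$ to $\bd B$ has a continuous
convexity preserving extension to $B$ if and only if it has a linear-fractional
one.
\end{corollary}

\begin{proof}
By \cite[Theorem 3.2]{Uder13} and the inverse function theorem, $g$ maps the
strictly convex body $B$ homeomorphically onto a convex body. Theorem
\ref{thm:plane} gives $(i)$. Every continuous extension of the boundary values
has degree $\pm1$ at $g(x_0)$, so Theorem \ref{thm:rigid} gives $(ii)$.
\end{proof}

\subsection{Lagrangian duality on all convex localizations}

In \cite{Poly01,Uder13} a nonconvex problem is shown to have no duality gap once
it is localized to a small ball around a regular point. Theorem \ref{thm:plane}
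gives nonlinear problems for which any compact convex localization will do.

\begin{corollary}
Let $D\subset\R^2$ be a strictly convex body, and let $(\varphi,g):\bd D\to\R^2$
be a homeomorphism onto the boundary of a convex body. Then $\varphi$ and $g$
have continuous extensions to $D$ such that, for every compact convex
$S\subseteq D$ and every $y\in g(S)$,
$$
 \min\{\varphi(x):x\in S,\ g(x)=y\}
 =\sup_{\lambda\in\R}\,\min_{x\in S}\big[\varphi(x)+\lambda(g(x)-y)\big].
$$
\end{corollary}

\begin{proof}
Take the extension given by Theorem \ref{thm:plane}. The set $(\varphi,g)(S)$ is
compact and convex. So the left-hand side, extended by $+\infty$ outside $g(S)$,
is a convex and lower semicontinuous function of $y$. The right-hand side is its
biconjugate.
\end{proof}


\begin{thebibliography}{99}

\bibitem{ArDaMc01} {\sc Ariyawansa, K.A.}, {\sc Davidon, W.C.} and {\sc McKennon,
K.D.}, \textit{A characterization of convexity-preserving maps from a subset of a
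vector space into another vector space}, J. London Math. Soc. \textbf{64} (2001),
179--190.

\bibitem{ArFlMi12} {\sc Artstein-Avidan, S.}, {\sc Florentin, D.I.} and {\sc
Milman, V.D.}, \textit{Order isomorphisms on convex functions in windows},
Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics, Vol.
2050, Springer, 2012; arXiv:1510.03632.

\bibitem{BBPP12} {\sc Banakh, I.}, {\sc Banakh, T.}, {\sc Plichko, A.} and {\sc
Prykarpatsky, A.}, \textit{On local convexity of nonlinear mappings between
Banach spaces}, arXiv:1205.3412 (2012).

\bibitem{BocMil16} {\sc Bochi, J.} and {\sc Milet, P.H.}, \textit{Peano curves
with smooth footprints}, Monatsh. Math. \textbf{180} (2016), 693--712.

\bibitem{Ivan20} {\sc Ivanov, G.E.}, \textit{Nonlinear images of sets. I: Strong
and weak convexity}, J. Convex Anal. \textbf{27} (2020), no. 1, 361--380.

\bibitem{Mois77} {\sc Moise, E.E.}, \textit{Geometric topology in dimensions 2
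and 3}, Springer-Verlag, New York, 1977.

\bibitem{PacRog83} {\sc Pach, J.} and {\sc Rogers, C.A.}, \textit{Partly convex
Peano curves}, Bull. London Math. Soc. \textbf{15} (1983), 321--328.

\bibitem{Pale12} {\sc P\'ales, Zs.}, \textit{Characterization of segment and
convexity preserving maps}, arXiv:1212.1268 (2012).

\bibitem{Pasz24} {\sc Paszkiewicz, A.}, \textit{The convex Peano curve does
exist}, arXiv:2407.03016 (2024).

\bibitem{Poly01} {\sc Polyak, B.T.}, \textit{Convexity of nonlinear image of a
small ball with applications to optimization}, Set-Valued Anal. \textbf{9}
(2001), no. 1-2, 159--168.

\bibitem{Uder13} {\sc Uderzo, A.}, \textit{On the Polyak convexity principle and
its application to variational analysis}, arXiv:1303.7443 (2013).

\bibitem{Uder17} {\sc Uderzo, A.}, \textit{An extension of the Polyak convexity
principle with application to nonconvex optimization}, arXiv:1710.03625 (2017).

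\bibitem{VinWil86} {\sc Vince, A.} and {\sc Wilson, D.C.}, \textit{A convexity
preserving Peano curve}, Houston J. Math. \textbf{12} (1986), 295--304.

\bibitem{Wals21} {\sc Walsh, J.L.}, \textit{On the transformation of convex point
sets}, Ann. of Math. \textbf{22} (1921), 262--266.

\end{thebibliography}

\end{document}
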